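\documentclass[aip,jmp,amsmath,amssymb,preprint]{revtex4-2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\ts}{\widetilde{\sigma}}

\begin{document}

\title{The Ericson Transition for Symplectic Symmetry: An Elementary Derivation from the Poisson Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short derivation of the distributions of off-diagonal scattering matrix elements and cross sections for chaotic systems with symplectic symmetry, when the ratio $\Xi$ of resonance width to level spacing is large. Our starting point is the known fact that the scattering matrix of the Heidelberg approach is distributed according to the Poisson kernel. In the absence of direct reactions, linear algebra and a Taylor expansion then yield the Gaussian and exponential laws and their $1/\Xi$ corrections. For the rescaled densities the remainder is $\Ord(\Xi^{-2})$, uniformly in the number of channels and the transmission coefficients $T_c$. The correction is the one found by K\"ohnes and Guhr if $\sum_cT_c^2$ stays bounded. Otherwise it contains a further term, which we determine.
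\end{abstract}
\maketitle

\section{Introduction}

Compound nuclei, quantum dots and microwave resonators scatter waves with the same universal statistics, see the reviews \cite{MRW,Beenakker,FS}. Ericson argued that strongly overlapping resonances make the scattering matrix elements Gaussian and the cross sections exponentially distributed \cite{Ericson}. Within random matrix theory, this was obtained from a diagrammatic expansion \cite{AWM}, and corrections to the average cross section were worked out for the Dyson index $\beta=1$ \cite{Verbaarschot,KTW}. Corrections to the full distributions were recently calculated for $\beta=2$ \cite{KCDG}, and then by K\"ohnes and Guhr for $\beta=4$ \cite{KG} and $\beta=1$ \cite{KG1}. For $\beta=4$, they start from a singular threefold integral supplied by the supersymmetry method \cite{GG}. They change coordinates several times, expand Bessel functions, and solve the remaining double integrals order by order.

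We have two aims. First, we derive the Gaussian and its subleading correction for $\beta=4$ without supersymmetry or special functions. Second, we bound the remainder, pointwise for the densities. In doing so we find that the subleading formulas of Ref.~\onlinecite{KG} need an additional term unless the sum of the squared transmission coefficients is bounded. We prove them with this term included, for arbitrary transmission coefficients.

We recall the setting. In the Heidelberg approach, $M$ channels with two spin orientations each are coupled to a Hamiltonian $H$ from the Gaussian Symplectic Ensemble,
\begin{align}
 S=1-2\pi i\,W^\dagger\bigl(E-H+i\pi WW^\dagger\bigr)^{-1}W .
\end{align}
The energy $E$ lies in the bulk of the spectrum, and the dimension of $H$ is sent to infinity at fixed $M$. The coupling vectors of different channels are orthogonal, so there are no direct reactions. The transmission coefficients are $T_c=1-|\overline{S_{cc}}|^2\in(0,1]$, where the bar denotes the ensemble average. We fix two channels $a\neq b$ and a spin orientation in each, and write $S_{ab}=x_1+ix_2$ for the corresponding complex entry. The cross section is $\sigma_{ab}=|S_{ab}|^2$. We use the parameters
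\begin{align}
 \Xi=\frac1{2\pi}\sum_{c=1}^MT_c,\qquad n=4\pi\Xi,\qquad
 \theta=\frac{\sum_cT_c^2}{\sum_cT_c}\in(0,1].
\end{align}
All estimates refer to large $n$. Their constants never depend on $M$ or on the $T_c$.

Apart from textbook linear algebra \cite{HJ}, we import one result: in the above limit, $S$ is distributed according to the Poisson kernel \cite{Hua,MPS}. This is due to Brouwer \cite{Brouwer}, who passes through the equivalent Lorentzian ensemble of Hamiltonians; see also Ref.~\onlinecite{Beenakker}. It holds for every $M$ and involves no expansion in $\Xi$. It takes the place of the supersymmetric integral, and it is through this result that our statements on the Poisson kernel apply to the Heidelberg approach.

The idea is to study a whole column of $S$ instead of one entry. If its channel is ideally coupled, the column is a normalized Gaussian vector with a quartic weight. The weight need not be calculated, because conservation of probability fixes it accurately enough. The tools have precedents. Marginal distributions for ideal coupling were studied in Ref.~\onlinecite{PM}. The closest works we know for the Poisson kernel are Refs.~\onlinecite{VK,JVK}, which express the distribution of reflection eigenvalues by hypergeometric functions of matrix argument. Our Eq.~\eqref{euler} is a case of Euler's transformation of such functions \cite{FaK}; see Ref.~\onlinecite{FyK} for related averages over the unitary group. Determinants are reduced by conditioning on a column in Ref.~\onlinecite{BHNY}, and normalized Gaussian vectors are familiar in statistics \cite{Tyler}.

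\section{Exact distribution of a column in the $\beta=4$ case}

We first state the imported result precisely. All matrices are complex and all determinants are ordinary ones. Let $J$ be block diagonal with blocks $\bigl(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\bigr)$. A $2M\times2M$ matrix $U$ is self-dual if $Z=UJ$ is antisymmetric. Its diagonal $2\times2$ blocks are then multiples of the identity. The Circular Symplectic Ensemble (CSE) is the unique probability measure on unitary self-dual matrices that is invariant under $Z\mapsto VZV^T$ for all unitary $V$. We denote its average by $\langle\cdot\rangle_M$. Let $r$ and $t$ be the diagonal matrices with entries $r_c=\sqrt{1-T_c}$ and $t_c=\sqrt{T_c}$, each occurring twice. Up to constant channel phases, $S$ has the distribution of
\begin{align}\label{moebius}
 S=r+t\,(U^{-1}+r)^{-1}\,t,\qquad U\in\text{CSE},
\end{align}
and the density of this matrix with respect to the CSE is the Poisson kernel
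\begin{align}\label{poisson}
 \det(1-r^2)^{M-1/2}\,|\det(S-r)|^{-(2M-1)} ,
\end{align}
see Secs.~III--V of Ref.~\onlinecite{Brouwer}. The channel phases play no role, as the phase of $S_{ab}$ will turn out to be uniform.

We begin by making channel $b$ ideal. Let $X=(U^{-1}+r)^{-1}$, and let $r^0$, $X^0$, $S^0$ arise from $r$, $X$, $S$ by setting $T_b=1$. With $\Pi_b$ the projector onto channel $b$, we have $X(1+r_b\Pi_bX^0)=X^0$. Let $e$ be the basis vector of the incoming state in channel $b$, and $e'$ the one with opposite spin. Since $X^0$ is self-dual, $\Pi_bX^0e=v_0e$ for a number $v_0$. Hence $(1+r_bv_0)Xe=X^0e$, and
\begin{align}\label{barrier}
 S_{ab}=\frac{t_b\,v_1}{1+r_bv_0},\qquad v_1=S^0_{ab}.
\end{align}
Both $v_0$ and $v_1$ are components of the column $v=S^0e$. Its component along $e'$ vanishes, so we regard $v=(v_0,\dots,v_{d-1})$ as a unit vector in $\mathbb{C}^d$, where
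\begin{align}
 m=M-1,\qquad d=2m+1 .
\end{align}
The transmission coefficients of these $d$ states form a diagonal matrix $\tau$. Thus $\tau_0=1$, $\tau_1=T_a$, and $\tau_1,\dots,\tau_{d-1}$ list each $T_c$ with $c\ne b$ twice.

To find the distribution of $v$ we need one average. For a system with $m$ channels, put
\begin{align}\label{Lambda}
 \Lambda(y)=\bigl\langle|\det(1+rU)|^2\bigr\rangle_m,\qquad y_j=r_j^2 .
\end{align}
Averaging $|\det(S-r)|^{-2}$ for this system once with Eq.~\eqref{poisson} and once with Eq.~\eqref{moebius} gives
\begin{align}\label{euler}
 \bigl\langle|\det(Z-B)|^{-2m-1}\bigr\rangle_m=\det(1-BB^\dagger)^{-m-3/2}\,\Lambda(y)
\end{align}
for $B=rJ$. Any antisymmetric $B$ with the doubly degenerate singular values $r_j<1$ has the form $VrJV^T$ with $V$ unitary. So Eq.~\eqref{euler} holds for all such $B$.

We now integrate the Poisson kernel of $S^0$ at fixed $v$. The column $e'$ of $Z=S^0J$ is $\pm v$, which under the CSE is uniform on the sphere. Complete $v$ to a unitary $d\times d$ matrix $(v,V)$. By antisymmetry and unitarity,
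\begin{align}
 Z=\pm(v\,e'^{T}-e'v^T)+VZ'V^T ,
\end{align}
where $Z'$ is unitary and antisymmetric of size $2m$. Under the CSE and at fixed $v$, it inherits the invariant distribution. The row and the column $e'$ of $r^0J$ vanish. The remaining $d\times d$ block $\rho$ is antisymmetric, with $\rho\rho^\dagger=\rho^\dagger\rho=1-\tau$. We transform $Z-r^0J$ by congruence to the basis $(e',v,V)$. Its first row and first column then each have a single nonzero entry $\pm1$, in the second position. Expanding along them gives
\begin{align}\label{reduce}
 |\det(S^0-r^0)|=|\det(Z'-B)|,\qquad B=V^\dagger\rho V^* .
\end{align}
Moreover, for $0\le\lambda\le1$,
\begin{align}\label{jacobi}
 \det(1-\lambda BB^\dagger)=\det(1-\lambda\rho\rho^\dagger)\,
 \bigl(v^\dagger(1-\lambda\rho\rho^\dagger)^{-1}v\bigr)^2 .
\end{align}
Indeed, the left side is the determinant of the compression of
$\bigl(\begin{smallmatrix}1&\sqrt\lambda\rho\\ \sqrt\lambda\rho^\dagger&1\end{smallmatrix}\bigr)$
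to the orthogonal complement of $(v,0)$ and $(0,v^*)$. By Jacobi's theorem on complementary minors, it equals the full determinant times the $2\times2$ minor of the inverse on these two vectors. This minor is diagonal, since $(1-\lambda\rho\rho^\dagger)^{-1}\rho$ is antisymmetric, and both diagonal entries are $v^\dagger(1-\lambda\rho\rho^\dagger)^{-1}v$.

We insert Eq.~\eqref{reduce} into Eq.~\eqref{poisson}, average over $Z'$ with Eq.~\eqref{euler}, and use Eq.~\eqref{jacobi} at $\lambda=1$. The density of $v$ with respect to the uniform probability measure is then
\begin{align}\label{column}
 \frac{\Lambda(y')}{\det\tau\;(v^\dagger\tau^{-1}v)^{d+2}} ,
\end{align}
where $y'_1\ge\dots\ge y'_m$ are the doubly degenerate eigenvalues of $BB^\dagger$. Let $h\in\mathbb{C}^d$ be Gaussian with density $\exp(-h^\dagger\tau^{-1}h)/(\pi^d\det\tau)$, and let $\E$ denote its average. Integration over $\|h\|$ shows that Eq.~\eqref{column} is the density of $v=h/\|h\|$ when $h$ is given the additional weight $\|h\|^4\Lambda(y')/(d(d+1))$. In particular,
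\begin{align}\label{norm}
 \E\bigl[\|h\|^4\Lambda(y')\bigr]=d(d+1).
\end{align}

We next extract from this normalization what we need to know about $\Lambda$. The determinant in Eq.~\eqref{Lambda} has degree at most two in each $r_j$. By invariance of the CSE, its mean square modulus is unchanged if the $r_j$ are permuted or multiplied by phases. Averaging over these phases shows that $\Lambda$ is a symmetric polynomial of degree at most two in each $y_j$, with nonnegative coefficients. Furthermore, as a polynomial in $r_m$ the determinant has no zero in $|r_m|<1$. Its modulus there is thus at most four times that at $r_m=0$, and
\begin{align}\label{sixteen}
 \Lambda(y)\le16\,\Lambda(y_1,\dots,y_{m-1},0).
\end{align}

Now let $y_1\ge\dots\ge y_m$ be the numbers $1-T_c$, $c\neq b$, and let $y_{m+1}=0$. Deleting a row and a column shifts singular values by at most two places, so $y_j\ge y'_j\ge y_{j+1}$. Hence $\Lambda(y_2,\dots,y_m,0)\le\Lambda(y')\le\Lambda(y)$. With $\nu(y)=\operatorname{tr}\tau=1+2\sum_{j\le m}(1-y_j)$, the moment $\E\|h\|^4=(\operatorname{tr}\tau)^2+\operatorname{tr}\tau^2$ lies between $\nu^2$ and $(\nu+1)^2$. Equation~\eqref{norm} therefore gives
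\begin{align}\label{sandwich}
 \Lambda(y)\ge\frac{d(d+1)}{(\nu(y)+1)^2},\qquad
 \Lambda(y_2,\dots,y_m,0)\le\frac{d(d+1)}{\nu(y)^2}.
\end{align}
As the $T_c$ were arbitrary, this holds for every decreasing sequence in $[0,1)^m$. We apply the first bound to $y'$ and the second to $(y'_1,y'_1,y'_2,\dots,y'_{m-1})$. By interlacing, both sequences have $\nu=n+\Ord(1)$. Together with Eq.~\eqref{sixteen}, this shows that $n^2\Lambda(y')/(d(d+1))$ is always $\Ord(1)$, and equals $1+\Ord(1/n)$ if $y'_m=0$.

Finally, the square root of Eq.~\eqref{jacobi} reads
\begin{align}
 \prod_{j=1}^m(1-\lambda y'_j)=\prod_{j=1}^m(1-\lambda y_j)\,\sum_{p=0}^{d-1}\frac{|v_p|^2}{1-\lambda(1-\tau_p)} .
\end{align}
If $v_0=0$, the right side is a polynomial of degree less than $m$, so that $y'_m=0$. We also see that the elementary symmetric functions of $y'$ are linear in the $|v_p|^2$. Being symmetric and at most quadratic in each variable, $\Lambda$ has total degree at most two in these functions. Since $\sum_p|v_p|^2=1$, we may write $n^2\Lambda(y')/(d(d+1))$ as a quadratic form in the $|v_p|^2$. Its coefficients $K_{pq}=K_{qp}$ are read off from its values at $|v_p|^2=1$ and at $|v_p|^2=|v_q|^2=1/2$. We conclude that \emph{$v$ is distributed as $h/\|h\|$, with $h$ weighted in proportion to}
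\begin{align}\label{weight}
 Q(h)=\sum_{p,q=0}^{d-1}K_{pq}|h_p|^2|h_q|^2,\qquad
 K_{pq}=\begin{cases}1+\Ord(1/n),&p,q\ge1,\\ \Ord(1),&\text{otherwise.}\end{cases}
\end{align}
From here on we use only Eqs.~\eqref{barrier} and \eqref{weight}.

\section{Derivation of the Gaussian}

We need the joint density of $v_0$ and $v_1$. Put
\begin{align}
 A=\sum_{p\ge2}|h_p|^2,\qquad w=|v_0|^2+|v_1|^2,\qquad
 \mu=\frac{|v_0|^2+|v_1|^2/T_a}{1-w},
\end{align}
and note that $w/(1-w)\le\mu$. At fixed $h_2,\dots,h_{d-1}$, we substitute $(h_0,h_1)=\sqrt{A/(1-w)}\,(v_0,v_1)$, with Jacobian $A^2(1-w)^{-3}$. On $w<1$, the density of $(v_0,v_1)$ is thus proportional to
\begin{align}\label{marginal}
 (1-w)^{-3}\,\E\bigl[A^2Q\,e^{-\mu A}\bigr]
 =(1-w)^{-3}\prod_{p\ge2}(1+\mu\tau_p)^{-1}\;\E_\mu\bigl[A^2Q\bigr].
\end{align}
Here $\E_\mu$ is the Gaussian average over $h_2,\dots,h_{d-1}$ with variances $\tau_p/(1+\mu\tau_p)$. The weight becomes
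\begin{align}
 Q=Q'+\frac{2A}{1-w}\bigl(|v_0|^2L_0+|v_1|^2L_1\bigr)+\Ord(A^2\mu^2),
\end{align}
where $Q'$ is the part of $Q$ with $p,q\ge2$, and $L_i=\sum_{q\ge2}K_{iq}|h_q|^2$.

Each term of $A^2Q$ is a sum of monomials $|h_ph_qh_kh_l|^2$. By rescaling, for all $\mu\ge0$,
\begin{align}
 \E_\mu|h_ph_qh_kh_l|^2=\bigl(1-\mu(\tau_p+\tau_q+\tau_k+\tau_l)+\Ord(\mu^2)\bigr)\,\E|h_ph_qh_kh_l|^2 ,
\end{align}
and the factor in parentheses lies between $1-4\mu$ and $1$. The last average is $\tau_p\tau_q\tau_k\tau_l$ for distinct indices and at most $24$ times this product otherwise. Because
\begin{align}\label{sums}
 \sum_{p\ge2}\tau_p=n-T_a-2T_b,\qquad\sum_{p\ge2}\tau_p^2=\theta n+\Ord(1),
\end{align}
the monomials with a repeated index contribute only $\Ord(n^3)$. By Eq.~\eqref{weight}, the averages $\E[A^2Q']$, $\E[A^3L_1]$ and $\E[A^4]$ are therefore $n^4+\Ord(n^3)$, while $\E[A^3L_0]=\Ord(n^4)$. Likewise,
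\begin{align}
 \E_\mu[A^2Q']&=\E[A^2Q']-4\theta\mu n^4+\Ord(n^3\mu+n^4\mu^2),\\
 \E_\mu[A^3L_i]&=\E[A^3L_i]+\Ord(n^4\mu).
\end{align}
After division by the constant $\E[A^2Q']$, Eq.~\eqref{marginal} turns into
\begin{align}\label{F}
 F=\frac{1-4\theta\mu+\kappa|v_0|^2+2|v_1|^2+\Ord(\mu/n+\mu^2)}{(1-w)^3\prod_{p\ge2}(1+\mu\tau_p)} .
\end{align}
The constant $\kappa=2\E[A^3L_0]/\E[A^2Q']$ is $\Ord(1)$ and will drop out. Equation~\eqref{F} holds on all of $w<1$, and we set $F=0$ elsewhere. The function $F$ depends only on $|v_0|$ and $|v_1|$, so the phase of $S_{ab}$ is uniform and independent of its modulus.

We now rescale,
\begin{align}
 z=\sqrt n\,v_0,\qquad \eta=\sqrt{\frac{n}{T_aT_b}}\,S_{ab},\qquad \omega=|z|^2,\qquad\ts=|\eta|^2 .
\end{align}
By Eq.~\eqref{barrier},
\begin{align}\label{delta}
 u:=\frac{n|v_1|^2}{T_a}=(1+\delta)\,\ts,\qquad
 \delta=|1+r_bv_0|^2-1=\frac{2r_b\operatorname{Re}z}{\sqrt n}+\frac{r_b^2\,\omega}{n},
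\end{align}
and the joint density of $(z,\eta)$ is proportional to $(1+\delta)F$. In these variables,
\begin{align}\label{wmu}
 w=\frac{\omega+T_au}{n},\qquad n\mu=\frac{\omega+u}{1-w}.
\end{align}

One estimate controls all tails. We have $(1-w)^{-1}\le1+\mu$ and $1+\mu\tau_p\ge(1+\mu)^{\tau_p}$, so $F=\Ord((1+\mu)^{8-n})$. By Bernoulli's inequality, this is $\Ord((1+n\mu)^{-2j})$ for any fixed $j\ge1$ and $n\ge2j+8$. Next, $|1+r_bv_0|\ge1-|v_0|\ge(1-w)/2$ gives $\ts\le4n\mu(1+\mu)$. Also $\omega\le n\mu$ and $1+\delta\le4$. Hence
\begin{align}\label{tail}
 0\le(1+\delta)F\le C_j\,(1+\omega+\ts)^{-j},\qquad n\ge2j+8 .
\end{align}

On bounded sets of $(z,\eta)$, Eqs.~\eqref{sums} and \eqref{F} show that $(1+\delta)F\to e^{-\omega-\ts}$ uniformly as $n\to\infty$. Owing to Eq.~\eqref{tail}, we may integrate this limit. The density of $\eta$ thus tends to $e^{-|\eta|^2}/\pi$. For $\xi_s=\sqrt{2\Xi}\,x_s$, $s=1,2$, the leading order is the universal Gaussian
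\begin{align}
 P_s^{(l)}(\xi_s)=\sqrt{\frac{2}{T_aT_b}}\,\exp\Bigl(-\frac{2\pi\xi_s^2}{T_aT_b}\Bigr).
\end{align}

\section{Corrections of subleading order}

The correction comes from keeping one more term in Eq.~\eqref{F}. Consider first the region $\omega+\ts\le n^{1/4}$, in which $\delta$, $\delta\ts$ and $(\omega+u)^2/n$ are uniformly small. There we write $\simeq$ for equality up to an error bounded by $n^{-2}e^{-\omega-\ts}$ times a fixed polynomial in $\omega$ and $\ts$. From Eq.~\eqref{sums},
\begin{align}
 \sum_{p\ge2}\ln(1+\mu\tau_p)=(n-T_a-2T_b)\mu-\frac\theta2n\mu^2+\Ord(\mu^2+n\mu^3).
\end{align}
Inserting this and Eq.~\eqref{wmu} into Eq.~\eqref{F}, we find $F\simeq e^{-\omega-u}\bigl(1+\phi(\omega,u)/n\bigr)$ with
\begin{align}
 \phi(\omega,u)={}&(3+\kappa)\omega+5T_au-(\omega+u)(\omega+T_au)\nonumber\\
 &+(T_a+2T_b-4\theta)(\omega+u)+\frac\theta2(\omega+u)^2 .
\end{align}
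We put $u=(1+\delta)\ts$ and expand to third order in $\delta$. By Eq.~\eqref{delta}, averaging over the phase of $z$ replaces $\delta$ by $r_b^2\omega/n$ and $\delta^2$ by $2r_b^2\omega/n+\Ord(\omega^2/n^2)$. The averages of $\delta^3$ and $\delta/n$ are of order $n^{-2}$, as are $\delta^4$ and $\delta^2/n$ themselves. Since $(1+\delta)e^{-\delta\ts}=1+(1-\ts)\delta+(\ts^2/2-\ts)\delta^2+\dots$, we obtain
\begin{align}\label{averaged}
 \int_0^{2\pi}\frac{d\arg z}{2\pi}\,(1+\delta)F\simeq e^{-\omega-\ts}
 \Bigl(1+\frac{\phi(\omega,\ts)+(1-T_b)\,\omega\,(1-3\ts+\ts^2)}{n}\Bigr).
\end{align}
In the region $\omega+\ts>n^{1/4}$, each side is $\Ord(n^{-2}(1+\omega+\ts)^{-j})$ for any fixed $j$. For the left side this is Eq.~\eqref{tail} with $j+8$ in place of $j$. Thus Eq.~\eqref{averaged} holds everywhere with an error of this size, and we may integrate over $\omega$. The terms that contain $\ts$ are at most linear in $\omega$, so in them $\omega$ is simply replaced by $1$. The result is
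\begin{align}
 e^{-\ts}\Bigl(1+\frac{c_0+(5T_a+5T_b-4-3\theta)\,\ts+(1-T_a-T_b+\theta/2)\,\ts^2}{n}\Bigr).
\end{align}
The constant $c_0=\Ord(1)$ is the only place where $\kappa$ enters, and normalization removes it. With
\begin{align}\label{coefficients}
 \alpha=T_a+T_b-\theta,\qquad\gamma=1-T_a-T_b+\frac\theta2,
\end{align}
the coefficient of $\ts$ is $\alpha-4\gamma$. The polynomials $\ts-1$ and $\ts^2-4\ts+2$ have mean zero under $e^{-\ts}$, so we have proved our main result.

\medskip\noindent\textbf{Theorem.} \emph{Let $S$ be distributed according to the Poisson kernel \eqref{poisson}, with any $M$ and any $T_c\in(0,1]$, and let $a\ne b$. The density of $\eta=\sqrt{4\pi\Xi/(T_aT_b)}\,S_{ab}$ in the complex plane depends only on $\ts=|\eta|^2$ and equals}
\begin{align}\label{main}
 P(\eta)=\frac{e^{-\ts}}{\pi}\Bigl(1+\frac{\alpha(\ts-1)+\gamma(\ts^2-4\ts+2)}{4\pi\Xi}\Bigr)+\varepsilon(\ts).
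\end{align}
\emph{For every $j$ there are constants $C_j$ and $\Xi_j$, depending only on $j$, such that $|\varepsilon(\ts)|\le C_j\,\Xi^{-2}(1+\ts)^{-j}$ for all $\ts\ge0$ and $\Xi\ge\Xi_j$.}
\medskip

The decay of $\varepsilon$ lets us take Fourier transforms, marginals and moments term by term. The two polynomials in Eq.~\eqref{main} are produced by applying $\Delta/4$ and $(\Delta/4)^2$ to $e^{-|\eta|^2}$, where $\Delta$ is the Laplacian in the plane. The characteristic function of $x_s$ is therefore
\begin{align}\label{R}
 R_s(k)=\exp\Bigl(-\frac{T_aT_bk^2}{16\pi\Xi}\Bigr)
 \Bigl(1-k^2\frac{\alpha\,T_aT_b}{4(4\pi\Xi)^2}+k^4\frac{\gamma\,T_a^2T_b^2}{16(4\pi\Xi)^3}\Bigr)+\Ord(\Xi^{-2}),
\end{align}
uniformly for real $k$. With $\chi=2\pi\xi_s^2/(T_aT_b)$, the rescaled real and imaginary parts have the density
\begin{align}\label{Ps}
 P_s(\xi_s)=\sqrt{\frac2{T_aT_b}}\,\Bigl[e^{-\chi}
 \Bigl(1+\frac{\alpha(\chi-\frac12)+\gamma(\chi^2-3\chi+\frac34)}{4\pi\Xi}\Bigr)+\Ord(\Xi^{-2})\Bigr],
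\end{align}
uniformly in $\xi_s$. In particular, the value at $\xi_s=0$ is shifted by the relative amount $(3\gamma-2\alpha)/(16\pi\Xi)+\Ord(\Xi^{-2})$. The odd moments vanish, and for each fixed $l$,
\begin{align}\label{moments}
 \overline{x_s^{2l}}=\frac{(2l)!}{l!}\Bigl(\frac{T_aT_b}{16\pi\Xi}\Bigr)^l
 \Bigl(1+\frac{l\alpha+l(l-1)\gamma}{4\pi\Xi}+\Ord(\Xi^{-2})\Bigr).
\end{align}

\section{Cross-section distribution and modulus}

The variable $\ts=4\pi\Xi\,\sigma_{ab}/(T_aT_b)$ is the rescaled cross section. Its density is $\pi P(\eta)$, so no further transform is needed,
\begin{align}\label{cross}
 p(\ts)=e^{-\ts}\Bigl(1+\frac{2\gamma-\alpha+(\alpha-4\gamma)\ts+\gamma\ts^2}{4\pi\Xi}\Bigr)+\Ord(\Xi^{-2}).
\end{align}
At the origin this gives
\begin{align}\label{shift}
 p(0)=1+\frac{2-3(T_a+T_b)+2\theta}{4\pi\Xi}+\Ord(\Xi^{-2}).
\end{align}
The rescaled modulus $\widetilde r=\sqrt{\ts}$ has the density
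\begin{align}\label{modulus}
 2\widetilde r\,e^{-\widetilde r^2}\Bigl(1+\frac{2\gamma-\alpha+(\alpha-4\gamma)\widetilde r^2+\gamma\widetilde r^4}{4\pi\Xi}\Bigr)+\Ord(\Xi^{-2}).
\end{align}
The remainders in Eqs.~\eqref{cross} and \eqref{modulus} are uniform on the half line.

\section{Comparison with earlier results and an exact case}

Reference~\onlinecite{KG} uses the parameters $g_c^+=2/T_c-1$, for which $(g_a^++1)(g_b^++1)=4/(T_aT_b)$ and
\begin{align}
 \alpha=\frac{2(2+g_a^++g_b^+)}{(g_a^++1)(g_b^++1)}-\theta,\qquad
 \gamma=\frac{g_a^+g_b^+-g_a^+-g_b^+-3}{(g_a^++1)(g_b^++1)}+\frac\theta2 .
\end{align}
The leading orders agree in all cases. If $\theta$ is dropped, Eqs.~\eqref{R}--\eqref{modulus} become the subleading formulas of that work, once its misprint $-g_b^+-g_b^+$ is read as $-g_a^+-g_b^+$. In particular, Eq.~\eqref{R} becomes its Eq.~(97). When $\sum_cT_c^2$ is bounded, we have $\theta=\Ord(1/\Xi)$, and those formulas follow with remainder $\Ord(\Xi^{-2})$. When only $\theta\to0$, they follow with remainder $o(1/\Xi)$.

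In general $\theta$ cannot be dropped, as one can see without our expansion. Let all $T_c=1$, so that $S$ is a CSE matrix, $n=2M$ and $\theta=1$. The column $v$ is then uniform on the sphere in $\mathbb{C}^{n-1}$, and exactly
\begin{align}
 p(\ts)=\Bigl(1-\frac2n\Bigr)\Bigl(1-\frac{\ts}{n}\Bigr)^{n-3},\qquad0\le\ts\le n .
\end{align}
This agrees with Eq.~\eqref{cross} for $\alpha=1$ and $\gamma=-1/2$. It gives $p(0)=1-2/n$, whereas Eq.~\eqref{shift} without $\theta$ would give $1-4/n$. The difference arises in Eqs.~(36) and (37) of Ref.~\onlinecite{KG}, where a term proportional to $p'^2\sum_cT_c^2$ is discarded from the channel factor. The integration variable $p'$ is of order $1/\Xi$, so this term is of order $\theta/\Xi$.

There are two further checks. Equation~\eqref{coefficients} is symmetric in $a$ and $b$, as time-reversal invariance requires, although the two channels enter the derivation very differently. Also, the combination $T_a+T_b-\theta$ is the one that governs the first correction to the average cross section for $\beta=1$, see the appendix of Ref.~\onlinecite{KTW}.

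\section{Conclusion}

Starting from the Poisson kernel, we derived the Ericson transition for $\beta=4$ through subleading order, with a uniform remainder and for arbitrary transmission coefficients. The Gaussian law appears because a column of the scattering matrix, once its channel is made ideal, is a normalized Gaussian vector with a quartic weight. One Taylor expansion gives the joint density of the real and imaginary parts, and with it the characteristic function, the moments and the distributions of cross section and modulus. To this order, the channels other than $a$ and $b$ enter only through $\sum_cT_c$ and $\sum_cT_c^2$.

\end{document}
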